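# A Sharp Dynamic-Range Threshold for Orthogonal Matching Pursuit in a Pair of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Orthogonal Matching Pursuit (OMP) on a prescribed support with $n$ atoms from one orthonormal basis and $k$ from another, the mutual coherence being $\mu$. The coefficients have random signs and magnitudes uniform on $[s_{\min},s_{\max}]$. In dimension $M$, for $\mu^{-1}\ll n\ll\mu^{-2}/\log M$, each such support is recovered with high probability if $nk\mu^2$ stays below an explicit constant $c(s_{\min}/s_{\max})$. The constant is optimal for every dynamic range. It tends to $1$, the limit set by the uncertainty principle, as the dynamic range grows, and to $0$ as the magnitudes become equal. For equal magnitudes, recovery in the identity–Hadamard dictionary depends on the Hadamard matrix. With three tones and randomly placed spikes, the Sylvester matrix fails beyond $8\sqrt M$ spikes, while a Paley matrix tolerates $o(M/\log M)$.

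**Index Terms.** Sparse recovery, Orthogonal Matching Pursuit, mutual coherence, dynamic range, uncertainty principle.

## I. Introduction

Consider the measurements
$$\mathbf y=\mathbf A\mathbf s+\mathbf w,\qquad \mathbf A=[\mathbf I,\mathbf U],\tag{1}$$
where $\mathbf U\in\mathbb R^{M\times M}$ is orthogonal and $\mathbf w\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf s$. We call the columns of $\mathbf I$ *spikes* and those of $\mathbf U$ *tones*. The support $\Lambda$ of $\mathbf s$ consists of a set $\Lambda_1$ of $n$ spikes and a set $\Lambda_2$ of $k$ tones, and $\tau=n+k$.

OMP repeatedly selects an atom with the largest absolute correlation with the residual, and refits $\mathbf y$ by least squares on the selected atoms. It *succeeds* if its first $\tau$ selections form $\Lambda$.

Guarantees based on the mutual coherence $\mu=\max|U_{ia}|$ usually require $\tau=O(1/\mu)$ [2]–[5], a limitation known as the square-root bottleneck. Schnass [6] passes it using random signs and decaying magnitudes, but for bounded dynamic range her condition again forces $\tau=O(1/\mu)$. The guarantees stated in [7] concern uniformly random supports. Studer et al. [8] obtain conditions on the product $nk$ when side information about one component is available. For Basis Pursuit (BP), probabilistic thresholds beyond the bottleneck are well established [9], [10], and the lack of a counterpart for OMP is noted in [10].

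We find the sharp threshold for OMP on prescribed supports beyond the bottleneck, in the coefficient model simulated by Miandji, Emadi, Unger and Afshari [1]. Section II explains the question, Section III answers it, and Section IV evaluates the threshold.

## II. Motivation

The classical guarantee for a pair of bases is the following.

**Theorem 1** (Elad and Bruckstein [11] for BP, Tropp [2] for OMP). *If $\sigma=0$, $k\le n$ and $n\mu+2nk\mu^2<1$, then OMP succeeds for all coefficients.*

The term $nk\mu^2$ is unavoidable, since the atoms of $\Lambda$ can be linearly dependent when $nk\mu^2=1$ [12]. The term $n\mu$ is the bottleneck.

In [1] the coefficients are independent and centered, and the experiments use $\mathbf A=[\mathbf I,\mathbf H]$ with $\mathbf H$ a normalized Hadamard matrix. We adopt the coefficient model of those experiments: the nonzero entries are independent, each a uniform sign times an independent magnitude uniform on $[s_{\min},s_{\max}]$. By scaling, we set
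$$s_{\max}=1,\qquad s_{\min}=\rho,\qquad \eta=1-\rho .$$

The success probability stated in [1, Thm. 2] improves as $\rho$ increases, and it sees the dictionary only through its size and coherence. Its proof checks that the atoms of $\Lambda$ have the largest correlations with $\mathbf y$ [1, eq. (12)]. This controls thresholding and the first step of OMP. Later steps depend on the order of selection, which depends on the signs.

We therefore ask how far random coefficients actually carry OMP in this dictionary, and whether a small dynamic range helps or hurts.

## III. OMP Convergence Analysis

Limits are taken as $M\to\infty$, and "w.h.p." means with probability tending to one. Define
$$c(\rho)=\begin{cases}\dfrac{2(1-\rho)}{2+\rho},&0<\rho\le\frac12,\\[2mm] \dfrac{4\rho(1-\rho)}{1+3\rho},&\frac12\le\rho<1.\end{cases}\tag{2}$$

**Theorem 2.** *Fix $\rho\in(0,1)$, and let $n\mu\to\infty$ and $n\mu^2\log M\to0$. Ties in OMP may be broken arbitrarily.*

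*(a) If $\limsup nk\mu^2<c(\rho)$ and $\sigma\sqrt{\log M}\to0$, then for every choice of $\mathbf U$ and $\Lambda$, OMP succeeds w.h.p.*

*(b) Let $\mathbf U$ be the normalized Sylvester–Hadamard matrix, $n$ a power of two, and $\sigma=0$. If $nk\mu^2\to D\in(c(\rho),1)$, there is a support on which OMP fails with probability at least $\frac12-o(1)$.*

The supports in (b) are structured. With equal magnitudes, random spike positions already cause failure. For a normalized Hadamard matrix and any three tones, labeled $1,2,3$, put
$$\gamma_d=M\sum_iH_{i1}H_{i2}H_{i3}H_{id},\qquad\gamma=\max_{d\notin\{1,2,3\}}|\gamma_d| .$$
Such four-column sums are classical invariants of Hadamard matrices [13].

**Theorem 3.** *Let $\mathbf U=\mathbf H$, $\Lambda_2=\{1,2,3\}$, $\rho=1$ and $\sigma=0$. Include each spike independently with probability $n/M$, where $n\to\infty$ and $n=o(M/\log M)$. Break ties between spikes by a uniformly random order. Then OMP succeeds w.h.p. if $\limsup n\gamma/\sqrt M<2$, and fails w.h.p. if $\liminf n\gamma/\sqrt M>8$.*

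We first compare these statements with earlier work. Theorem 2(a) removes the term $n\mu$ from Theorem 1 without coefficient decay, random supports or side information.

In Theorem 2(b), Hoeffding's inequality shows that $\|\mathbf A^T\mathbf y-\mathbf s\|_\infty=o(1)$ w.h.p., so thresholding succeeds. The noiseless bound of [1, Thm. 2] tends to one there, because its exponent has order $\min\{M^2/\tau^2,\sqrt M\}\gg\log M$. That theorem therefore does not hold for prescribed supports.

In Theorem 3, the Sylvester matrix has $\gamma=1$, since the product of three distinct characters is a fourth one. For the Paley matrix of order $q+1$, with $q\equiv3\pmod4$ prime, $M\gamma_d$ is, up to sign and an additive $O(1)$, the quadratic character sum of a squarefree polynomial of degree three or four. Weil's bound [14] on such a sum is $3\sqrt q$. Hence $\gamma=O(M^{-1/2})$, and OMP succeeds throughout $n=o(M/\log M)$. Both dictionaries are tight frames with coherence $M^{-1/2}$.

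**Notation.** The *restricted run* is OMP allowed to select only from $\Lambda$. At time $t$, after $t$ selections, let $T$ and $J$ be the selected spikes and tones. Let $x_i=s_i+w_i$ for spikes in $\Lambda_1$ and $x_i=w_i$ for the others. Let $\mathbf z$ be the true tone coefficients minus their current estimates, and put
$$\mathbf h=\mathbf U\mathbf z,\qquad e_a=\sum_{i\notin T}U_{ia}x_i-\sum_{i\in T}U_{ia}h_i .\tag{3}$$
The residual equals $x_i+h_i$ off $T$ and vanishes on $T$. Its correlation with tone $a$ is therefore $z_a+e_a$. Moreover, $z_a=-e_a$ on $J$, $z_a=s_a$ on $\Lambda_2\setminus J$, and $z_a=0$ elsewhere.

Put
$$\lambda^*=\max\{\rho,\tfrac12\},\qquad b=\frac12+\frac{1+\rho}{4\lambda^*}>1,$$
so that $c(\rho)=\eta/b$. For part (a), fix $D$ with $\limsup nk\mu^2<D<c(\rho)$, and set
$$K=\frac D{n\mu^2},\qquad\omega=K\mu,\qquad\kappa=\frac D\eta .$$
Then eventually $k\le K$, and
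$$K/\log M\to\infty,\qquad\omega\to0,\qquad n\mu\omega=D,\qquad\kappa b<1.$$

Let $E_t=\|\mathbf e(t)\|_\infty$. Let $\lambda_t$ be the largest $|x_i|$ over $\Lambda_1\setminus T$, or $0$ if this set is empty. A time $u\le t$ is *recent* for $t$ if $\lambda_u\le\lambda_t+2\omega$.

The next three lemmas hold w.h.p. under the assumptions of part (a), uniformly over the times of the restricted run. They are proved in the Appendix. The first confines the order of selection to a window of magnitudes, an idea used in [6]. A similar feedback factor appears in iterated outlier deletion [15].

**Lemma 1.** *At all times, $E_t\le1$, $\|\mathbf z\|_\infty\le1$ and $\|\mathbf h\|_\infty\le\omega$. If spikes of $\Lambda_1$ remain and $\|\mathbf h(u)\|_\infty\le\omega m$ at all recent times, then $E_t\le\kappa m+o(1)$. If none remains, then $E_t\le D\|\mathbf h(t)\|_\infty/\omega+o(1)$.*

The second lemma shows that, although OMP is adaptive, the interference on a tone cannot be tailored to that tone's own coefficient. This is what gives the exact constant for $\rho<\frac12$.

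**Lemma 2.** *For each $\varepsilon>0$ there is a deterministic partition of $\Lambda_2$ into a bounded number of groups such that $|e_a(t)-e_{a'}(t)|\le\varepsilon$ for all $t$ and all $a,a'$ in the same group.*

For a nonzero coefficient $s$, define
$$g(L)=L+\tfrac12\max_{0\le\theta\le2L}\mathbb E\big[(|s|-L)\mathbf 1\{|s|\le\theta\}\big].$$

**Lemma 3.** *Suppose that at every time $u<t$ the atom selected had absolute correlation at least $E_u$. If $E_t\le L\le2$ and $|s_a|\le2L$ on $\Lambda_2\setminus J$, then $\|\mathbf h(t)\|_\infty\le\omega(g(L)+o(1))$.*

*Proof of Theorem 2(a).* For $\theta\in[\rho,1]$, the expectation in $g$ equals $(\theta-\rho)(\theta+\rho-2L)/(2\eta)$, which is convex in $\theta$. Hence
$$\frac{g(L)}L=\begin{cases}1,&L\le\rho/2,\\ 1+\frac{\rho(2L-\rho)}{4\eta L},&\rho/2\le L\le\frac12,\\ \max\{1,\frac12+\frac{1+\rho}{4L}\},&L\ge\frac12.\end{cases}$$
This ratio is nondecreasing up to $L=\frac12$ and nonincreasing afterwards. Thus
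$$g(L)\le(1+\rho/2)L\quad(L>0),\qquad g(L)\le bL\quad(L\ge\rho).\tag{4}$$

Let $Z_t$ be the largest $|s_a|$ on $\Lambda_2\setminus J$. We prove by induction on $t<\tau$ that
$$E_t\le\lambda_t-\tfrac12(1-\kappa b)\rho\ \text{ if spikes remain},\qquad E_t<Z_t/2\ \text{ otherwise}.\tag{5}$$
In either case, (5) provides an atom of $\Lambda$ whose absolute correlation exceeds $\max\{E_t,\rho/2\}$. Tones outside $\Lambda$ have absolute correlation at most $E_t$, and spikes outside $\Lambda$ at most $\|\mathbf w\|_\infty+\omega=o(1)$. So (5) implies that OMP follows the restricted run. It also supplies the first hypothesis of Lemma 3.

Assume (5) before time $t$, and suppose that spikes remain. Let $u$ be recent, and let $u'<u$ be the last time at which a spike was selected. That spike beat every tone still unselected at time $u$, so each such tone satisfies
$$|s_a|\le\lambda_{u'}+\omega+E_{u'}\le2\lambda_{u'} .$$
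No spike of magnitude below $\lambda_{u'}-2\omega$ has been selected by time $u$, and w.h.p. consecutive spike magnitudes differ by $o(1)$. Hence $\lambda_{u'}\le\lambda_u+o(1)\le\lambda_t+o(1)$. If there is no such $u'$, then $\lambda_t\ge1-o(1)$, and $|s_a|\le2\lambda_t$ trivially.

Lemma 3 therefore applies at all recent times with a common value $L=\max\{\lambda_t,E_t\}+o(1)$, which we may take to be at least $\rho$. Lemma 1 and (4) give
$$E_t\le\kappa b\max\{\lambda_t,E_t\}+o(1).$$
Since $\kappa b<1$ and $\lambda_t\ge\rho-o(1)$, this proves (5).

If no spike remains, take $L=\max\{E_t,Z_t/2\}\ge\rho/2$. Lemmas 1 and 3 give $E_t\le D(1+\rho/2)L+o(1)<L$, because $D<1-\rho$. Thus $E_t<Z_t/2$. ∎

*Proof of Theorem 2(b).* We show that a small initial imbalance of signs makes OMP prefer positive spikes and negative tones, and that each preference strengthens the other.

*Step 1: the support.* Write $U_{ia}=\mu(-1)^{\langle i,a\rangle}$, with indices in a binary vector space. Let $\Lambda_1$ be a subspace of size $n$. Its annihilator has $M/n>k$ elements. Choose $\Lambda_2$ and one further tone, the *decoy*, in the annihilator.

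Now let $\omega=k\mu\to0$ and $\kappa=D/\eta>1/b$. Note that $k\to\infty$ and $n/k\to\infty$. All spikes of $\Lambda_1$ share one value $h_i=\omega m$. The tones of $\Lambda_2$ and the decoy share one value $e_a=-f$. The correlations of unselected spikes, unselected tones and the decoy are $s_i+\omega m$, $s_a-f$ and $-f$. By (3),
$$f=f_0+\mu\sum_{i\in T}(s_i+\omega m),\qquad m=m_0+\frac1k\sum_{a\in J}(f-s_a),\tag{6}$$
where $f_0=-\mu\sum_{\Lambda_1}s_i$ and $m_0=k^{-1}\sum_{\Lambda_2}s_a$. Also $|m|\le\max\{1,|f|\}$.

The system (6) has determinant at least $1-nk/M$. Subtracting consecutive instances shows that selecting an atom of correlation $r$ changes $f$ and $m$ by $O(|r|/k)$. It also shows that selecting a tone with $r<0$ does not decrease $f$.

*Step 2: constants and random events.* For $\alpha>1$ let
$$G(\delta)=\frac1{2\eta}\int_{\max\{\rho,\,1-\delta-\alpha\delta\}}^1(s+\alpha\delta)\,ds .$$
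Evaluating the integral for each lower limit gives
$$\frac{G(\delta)}{\alpha\delta}\ge\min\Big\{\frac{1+1/\alpha}{2\eta},\ \frac12+\frac{1+\rho}{4\alpha\delta}\Big\}.$$
The right side is nonincreasing in $\delta$. At $\delta=1-\lambda^*$ and $\alpha=\lambda^*/(1-\lambda^*)$, it equals $\min\{1/(2\eta\lambda^*),b\}=b$. Since $\kappa b>1$, we can fix $\delta^*<1-\lambda^*$, $\alpha>1$ and $\beta'>\beta>\alpha/\kappa$ such that
$$\alpha\delta^*>1-\delta^*>\tfrac12,\qquad G(\delta)\ge\beta'\delta\quad\text{for }0\le\delta\le\delta^*+o(1).\tag{7}$$

Consider the sums $\mu\sum_{\Lambda_1}|s_i|\mathbf 1\{\pm s_i\ge1-\theta\}$ and $k^{-1}\sum_{\Lambda_2}|s_a|^p\mathbf 1\{-s_a\ge1-\theta\}$, with $p=0,1$. W.h.p. they differ from their means by $o(\theta+k^{-1/2})$, uniformly in $\theta\in[0,1]$. Indeed, $\mu\sqrt n\le k^{-1/2}$, so Donsker's theorem bounds the deviations by $O_P(k^{-1/2})$ for all $\theta$, and by $o_P(k^{-1/2})$ for $\theta\le k^{-1/4}$. W.h.p. we also have $\omega m_0=o(k^{-1/2})$, and the positive spike values leave gaps of length $O(n^{-1}\log n)=o(k^{-1/2})$ in $[\rho,1]$.

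Fix $\varepsilon>0$, put $\zeta=\varepsilon k^{-1/2}$, and suppose that $f_0,m_0\ge2\zeta$. By the central limit theorem, this event and its mirror image have limiting total probability arbitrarily close to $\frac12$ for small $\varepsilon$. By symmetry, it suffices to prove failure on this event. Suppose instead that OMP succeeds.

*Step 3: growth.* Let $1-\delta_t$ be the largest unselected positive spike value. Let $t^*$ be the first time at which $\delta_t\ge\delta^*$ or $f_t\ge2$. We claim that
$$f_t\ge\alpha\delta_t+\zeta,\qquad m_t\ge\beta\delta_t+\zeta\qquad(t\le t^*).\tag{8}$$
This holds at $t=0$. Assume it before time $t$, and write $\delta=\delta_t$. Positive spikes are selected in decreasing order, so one step changes $f$, $m$ and $\delta$ by $o(\zeta)$. Hence $f_t\ge\alpha\delta$ and $m_t\ge\beta\delta$.

A negative spike selected at time $u<t$ has magnitude at least
$$1-\delta_u+2\omega m_u\ge1-\delta+2\omega\beta\delta,$$
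whereas all positive spikes above $1-\delta$ have been selected. Comparison with the last positive spike selected shows that all unselected spikes have magnitude at most $1-\delta+o(1)$; this is trivial if none has been selected. Therefore $|T|\ge n(\delta-o(1))/\eta$, and (6) gives
$$f_t\ge2\zeta+\kappa\beta\delta(1-\delta)+\kappa\beta\delta^2-o(\delta+\zeta)\ge\alpha\delta+\zeta .$$

No positive tone has been selected. At any time $u<t$, its absolute correlation is below either $f_u$ or $1-\delta_u$, so it loses to the decoy or to a spike. Hence
$$m_t\ge2\zeta+\frac1k\sum_{a\in J}(|s_a|+\alpha\delta).$$
This proves (8) if $\rho|J|/k\ge\beta\delta$. It also does so if no positive spike has been selected, since then $\delta=o(\zeta)$.

Otherwise, let $u$ be the time of the last selection of a positive spike. Then $\omega m_u\le\omega(m_0+3|J|/k)=o(\delta+\zeta)$. Every negative tone that this spike beat satisfies
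$$|s_a|\le1-\delta_u+\omega m_u-f_u\le1-\delta-\alpha\delta+o(\delta+\zeta).$$
All negative tones of larger magnitude lie in $J$. Thus $m_t\ge2\zeta+G(\delta)-o(\delta+\zeta)$, and (7) completes the induction.

*Step 4: failure.* At time $t^*$ some spikes remain. By (7) and (8), $f$ exceeds $\frac12$ and all their magnitudes by a constant. The decoy then beats every remaining spike and every positive tone. Selecting negative tones does not decrease $f$, so this remains true. The remaining spikes are never selected, a contradiction. ∎

*Proof of Theorem 3.* W.h.p. $|\Lambda_1|\le2n$. In the restricted run, (3) gives $\|\mathbf e\|_\infty\le2n\mu+6n\mu^2\|\mathbf z\|_\infty$. Hence $\|\mathbf z\|_\infty=O(1+n\mu)$ and $\|\mathbf h\|_\infty=o(1)$.

Give spike $i$ the type $\phi=s_i\sqrt M(H_{i1},H_{i2},H_{i3})\in\{\pm1\}^3$. While unselected, its absolute correlation is $r_\phi=1+\mu\langle\phi,\mathbf z_{\Lambda_2}\rangle=1+o(1)$. Realize the tie order by independent uniform labels in $[0,1]$. Each type is then selected in increasing order of label.

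Let $S_d(\phi,\theta)$ be the sum of $H_{id}s_i$ over spikes of type $\phi$ with label at most $\theta$. At any time, for suitable $\theta_\phi$,
$$e_d=e_d(0)-\sum_\phi r_\phi S_d(\phi,\theta_\phi).\tag{9}$$
Expand the indicator of a type as $\frac18\prod_{a=1}^3(1+\phi_as_i\sqrt MH_{ia})$. For $d\notin\Lambda_2$, sign symmetry and orthogonality leave only the cubic term in the mean of $S_d$. Bernstein's inequality, with a grid of mesh $1/M$ in $\theta$, gives w.h.p. and uniformly
$$S_d(\phi,\theta)=\tfrac18n\mu\gamma_d\,\theta\,\phi_1\phi_2\phi_3+o(1),\qquad\|\mathbf e(0)\|_\infty=o(1).\tag{10}$$

There are four types with each value of $\phi_1\phi_2\phi_3$. Hence $|e_d|\le(\frac12+o(1))n\mu\gamma+o(1)$ for $d\notin\Lambda_2$. If $\limsup n\mu\gamma<2$, any remaining spike beats all atoms outside $\Lambda$. Once no spike remains, $\|\mathbf e\|_\infty\le6n\mu^2\|\mathbf z\|_\infty$, which forces $\|\mathbf z\|_\infty\le1$ and $\|\mathbf e\|_\infty=o(1)$. The remaining tones are then selected, and OMP succeeds.

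For the converse, w.h.p. $|e_a(0)|>3\mu$ for $a=1,2,3$. Put $\phi^*_a=-\operatorname{sign}e_a(0)$. Each tone with $s_a=-\phi^*_a$ is selected before the first spike, after which $z_a\phi^*_a>0$ for all three tones. Thus $\phi^*$ uniquely maximizes $r_\phi$. By (9), selecting spikes of type $\phi^*$ preserves the signs of $e_1,e_2,e_3$, and hence those of $z_1,z_2,z_3$.

That type is therefore exhausted first. From then until the next spike is selected, (9) and (10) give a tone $d\notin\Lambda_2$ with $|e_d|\ge(\frac18-o(1))n\mu\gamma-o(1)$. If $\liminf n\mu\gamma>8$, this tone beats every remaining spike. By (10), spikes of type $-\phi^*$ do remain, so OMP fails. ∎

## IV. Numerical Results

The table evaluates (2). These are asymptotic constants, and no simulations are reported.

| $s_{\min}/s_{\max}$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| Threshold for $nk\mu^2$ | 1 | 0.857 | 0.667 | 0.400 | 0.231 | 0.097 | 0.010 |

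For the dictionary $[\mathbf I,\mathbf H]$ and the interval $[0.5,1]$ used in most experiments of [1], the threshold is $nk=2M/5$. For example, with $n\sim M^{0.9}$ spikes, each support with at most $(0.4-\varepsilon)M^{0.1}$ tones is recovered w.h.p. Theorem 1 requires $n<M^{0.5}$.

## V. Conclusions

On prescribed supports beyond the square-root bottleneck, OMP in a pair of bases has the sharp threshold $nk\mu^2=c(s_{\min}/s_{\max})$. Dynamic range helps, because spread magnitudes prevent the algorithm from sorting atoms by sign. Without that spread, Hadamard dictionaries of equal coherence can tolerate numbers of spikes that differ almost quadratically.

The results are asymptotic. They do not cover uniformly random supports with both $n$ and $k$ far above $\sqrt M$.

## Appendix

Condition on the event $\|\mathbf w\|_\infty\le2\sigma\sqrt{\log M}=o(1)$, which holds w.h.p. The variables $x_i$, $i\in\Lambda_1$, remain i.i.d. and symmetric. Their density is at most $1/(2\eta)$, and $|x_i|\in[\rho-o(1),1+o(1)]$. By the Gaussian tail bound, the indices outside $\Lambda_1$ contribute $o(1)$ to every $e_a$, w.h.p.

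We use the following form of *concentration*. Let $\xi_1,\dots,\xi_\ell$, with $\ell\le M$, be i.i.d. continuous variables bounded by $2$, and fix $O(M)$ weight vectors $\mathbf q$ with $\|\mathbf q\|_\infty\le\mu$. Then w.h.p. all the sums
$$\sum_jq_j\xi_j^p\,\mathbf 1\{\xi_j\in\mathcal I\},\qquad p\in\{0,1\},\quad\mathcal I\text{ an interval},$$
are within $O(\mu\sqrt{\ell\log M})$ of their means. This follows from Hoeffding's inequality on a grid of $\ell$ quantiles. The error is $o(1)$ for sums over $\Lambda_1$ and $o(\omega)$ for sums over $\Lambda_2$. Since the bound is uniform, the interval may depend on the data.

*Proof of Lemma 1.* Assume inductively that $\|\mathbf z(u)\|_\infty\le1$, and hence $\|\mathbf h(u)\|_\infty\le\omega$, for $u<t$. Suppose that spikes remain. Let $m\le1$ bound $\|\mathbf h(u)\|_\infty/\omega$ at the recent times $u<t$.

A spike selected at time $u$ has $|x_i|\ge\lambda_u-2\|\mathbf h(u)\|_\infty$. Therefore, within $\Lambda_1$,
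$$\{|x_i|>\lambda_t\}\subseteq T\subseteq\{|x_i|\ge\lambda_t-2\omega m\}.\tag{11}$$
In the first sum of (3), spikes below this window contribute $o(1)$, by symmetry and concentration. Any subset of the window contributes an amount between the total of the window's negative terms and the total of its positive terms. Each total has absolute value at most
$$n\mu\lambda_t\frac{2\omega m}{2\eta}+o(1)=\kappa\lambda_tm+o(1).$$
Also $|T|\le n(1-\lambda_t+o(1))/\eta$. Hence
$$E_t\le\kappa\lambda_tm+\kappa(1-\lambda_t+o(1))\frac{\|\mathbf h(t)\|_\infty}\omega+o(1).\tag{12}$$
If no spike remains, (3) directly gives $E_t\le D\|\mathbf h(t)\|_\infty/\omega+o(1)$.

If $\|\mathbf z(t)\|_\infty>1$, this norm is attained on $J$ and is at most $E_t$. But the bounds just proved, with $m=1$, give $E_t\le(\kappa+o(1))\|\mathbf z(t)\|_\infty$, a contradiction. This closes the induction, and the same bounds give the remaining claims. ∎

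*Proof of Lemma 2.* Implied constants depend only on $\rho$ and $D$. It suffices to obtain the bound $O(\varepsilon)$ for $\varepsilon<1$. Let $\mathbf V=\mathbf U_{\Lambda_1,\Lambda_2}/\mu$ and $\mathbf v=\mathbf V\mathbf z_{\Lambda_2}/K$, so that $\mathbf h=\omega\mathbf v$ on $\Lambda_1$.

*Step 1: classes of spikes.* We use the energy-increment argument of Frieze and Kannan [16]. There is a partition of $\Lambda_1$ into $R\le2^{\varepsilon^{-6}}$ classes $C_l$ whose averaging projection $\mathbf P$ satisfies
$$\|\mathbf v-\mathbf P\mathbf v\|_1\le\varepsilon^3n\qquad\text{for all }\mathbf z_{\Lambda_2}\in[-1,1]^k.\tag{13}$$
To see this, start with one class. Whenever (13) fails, split each class according to the sign of $\mathbf v-\mathbf P\mathbf v$, obtaining a projection $\mathbf P'$. Pairing with that sign vector gives
$$\varepsilon^3nK<\sqrt{nK}\,\|(\mathbf P'-\mathbf P)\mathbf V\|_F .$$
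Thus $\|\mathbf P\mathbf V\|_F^2$ increases by more than $\varepsilon^6nK$. It never exceeds $nK$, so there are at most $\varepsilon^{-6}$ splittings.

*Step 2: restriction to windows.* W.h.p., for every interval $\mathcal I$ of length $2\omega$ and every $\mathbf z_{\Lambda_2}\in[-1,1]^k$,
$$\sum_{i\in\Lambda_1:\,|x_i|\in\mathcal I}|(\mathbf v-\mathbf P\mathbf v)_i|\le8\varepsilon^3n\omega/\eta .\tag{14}$$
By convexity, it suffices to treat the $2^k$ vertices of the cube and $O(M)$ fixed intervals of length $4\omega$. Each resulting sum has independent terms in $[0,2]$, and by (13) its mean is at most half the right side. Chernoff's bound gives failure probability $\exp(-\Omega(\varepsilon^3n\omega))$. The union bound applies because $n\omega=DK/\omega\gg K\gg\log M$.

*Step 3: few times matter.* Suppose that an atom with correlation $r$ is selected. By Lemma 1, $|r|\le2$. Let $\Delta_1$ and $\Delta_2$ be the changes in the spike and tone estimates. The normal equations give
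$$\|\Delta_1\|_1\le|r|\mathbf 1_{\rm spike}+n\mu\|\Delta_2\|_1,\qquad\|\Delta_2\|_1\le|r|\mathbf 1_{\rm tone}+\omega\|\Delta_1\|_1 ,$$
where the indicators record the kind of atom selected. As $n\mu\omega=D<1$, the vector $\mathbf v$ moves in supremum norm by $O(1/K)$ for a tone and by $O(\omega/K)$ for a spike.

Fix a time $t$ at which spikes remain. The spikes selected at recent times before $t$ have magnitudes within $2\omega$ of $\lambda_t$, so there are $O(n\omega)$ of them. The total variation of $\mathbf v$ over the recent times is therefore $O(1+n\omega^2/K)=O(1)$. Choose $O(1/\varepsilon)$ reference times such that every recent $\mathbf v(u)$ is within $\varepsilon$, in supremum norm, of its value at one of them.

*Step 4: selection within a class.* Call a spike with $|x_i|\in[\lambda_t-2\omega,\lambda_t]$ *regular* if $|(\mathbf v-\mathbf P\mathbf v)_i|\le\varepsilon$ at all reference times. By (14), only $O(\varepsilon n\omega)$ spikes of this window are irregular. Two regular spikes of the same class satisfy $|h_i-h_j|\le6\varepsilon\omega$ at all recent times.

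Spikes of the window that lie in $T$ were selected at recent times. So if $i\in T$ and $j\notin T$ are regular, with the same class and sign, then $|x_i|\ge|x_j|-6\varepsilon\omega$.

Let $\theta_l^\pm$ be the largest magnitude of an unselected regular spike of each sign in $C_l$, or $\lambda_t-2\omega$ if there is none. Put $\mathcal I_l=[-\theta_l^-,\theta_l^+]$. By (11), the set $C_l\setminus T$ differs from $\{i\in C_l:x_i\in\mathcal I_l\}$ only in irregular spikes and in spikes within $6\varepsilon\omega$ of an endpoint. Over all classes there are $O(\varepsilon n\omega)$ such exceptions, and they contribute $O(\varepsilon)$ to (3).

*Step 5: groups of tones.* Put
$$\pi_{al}=\frac1{n\mu}\sum_{i\in C_l}U_{ia}\in[-1,1].$$
By concentration, the first sum in (3) equals
$$\sum_l\pi_{al}\,n\mu\,\mathbb E[x\mathbf 1\{x\in\mathcal I_l\}]+O(\varepsilon),$$
where $x$ is an independent copy of $x_i$. Since $|\theta_l^+-\theta_l^-|\le2\omega$, symmetry bounds the coefficient of $\pi_{al}$ by $2\kappa$.

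In the second sum of (3), replacing $\mathbf h$ by $\omega\mathbf P\mathbf v$ costs at most $D\varepsilon^3$. Replacing $T$ by $\{i\in\Lambda_1:|x_i|>\lambda_t\}$ costs $O(\omega)$. By concentration, what remains is, up to $o(1)$, a combination of the $\pi_{al}$ with coefficients bounded by $D$. If no spike remains, this treatment of the second sum still applies, and the first sum is $o(1)$.

At every time, therefore,
$$e_a(t)=\sum_{l=1}^R\alpha_l(t)\pi_{al}+O(\varepsilon),\qquad|\alpha_l(t)|\le3,$$
with $\alpha_l(t)$ independent of $a$. Group the tones by rounding the deterministic vectors $(\pi_{al})_l$ to precision $\varepsilon/R$. ∎

*Proof of Lemma 3.* Fix $\varepsilon>0$ and take the groups of Lemma 2. When a tone $a$ was selected, we had $|s_a+e_a|\ge|e_a|$, so $s_a+e_a$ had the sign of $s_a$. Hence $|s_a|\ge|s_{a'}|-\varepsilon$ for every unselected $a'$ of the same group and sign.

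For each group and sign, let $\theta\le2L$ be the largest unselected magnitude, or $0$ if there is none. The unselected tones of that group and sign are exactly those with $|s_a|\le\theta$, apart from exceptions with magnitude in $[\theta-\varepsilon,\theta]$.

Since $|z_a|\le L$ on $J$, for every $i$ we have
$$h_i\le L\sum_{a\in\Lambda_2}|U_{ia}|+\sum_{a\in\Lambda_2\setminus J,\ U_{ia}s_a>0}|U_{ia}|\,(|s_a|-L).$$
Replacing the condition $a\notin J$ by $|s_a|\le\theta$ costs $O(\varepsilon\omega)$. For fixed thresholds, the term of index $a$ in the resulting sum has mean at most $|U_{ia}|(g(L)-L)$.

Concentration within each of the boundedly many groups, together with $\sum_{\Lambda_2}|U_{ia}|\le\omega$, gives $h_i\le\omega(g(L)+O(\varepsilon)+o(1))$. The same argument bounds $-h_i$, and $\varepsilon$ is arbitrary. ∎
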